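# Compact Components in Parametric Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The solution graph of a generic one-parametric linear complementarity problem may contain closed polygons. We determine the matrices for which this can happen, among all $(n\times n)$-matrices with nonzero principal minors. For such a matrix and $d<n$ parameters entering the right-hand side linearly, a generic problem can have a compact component if and only if some principal pivot transform has a principal submatrix of order $d+1$ which is not an $S_0$-matrix. Otherwise the signs of the principal minors form a Boolean function of degree at most $2d$, and the number of solutions is bounded in terms of $d$ alone. For $d=1$ exactly five sign patterns remain, up to pivoting and renumbering, and the sharp bound is four solutions.

## 1 Introduction

We consider the problem

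$$\mathcal P_1(\mathbf t)\qquad \text{Find } x\in R^n \text{ with }\ x\ge0,\quad q(\mathbf t)+Kx\ge0,\quad x'(q(\mathbf t)+Kx)=0,$$

where $q(\mathbf t)=q^0+t_1q^1+\dots+t_dq^d$ and $1\le d<n$. Its solution set is denoted by $\Psi(\mathbf t)$, and the solution set for a single right-hand side $q$ by $\Psi(q)$.

Tammer [12, Theorem 4.1] described the graph of $\Psi$ for $d=1$ and generic $(q^0,q^1)$. Some of its components may be circles. For instance, if $n=2$, $K$ is the negative unit matrix and $q(t)=(t,1-t)'$, then the graph is a closed polygon with four edges. Solutions on a circle cannot be reached by following paths from large values of $|t|$. In [12, Remark 4.1] circles are excluded for matrices with nonnegative principal minors. We ask:

*Which matrices admit circles, or compact components for $d$ parameters, and how complicated can the problem be if its matrix admits none?*

Throughout the paper **$K$ is an N-matrix** in the terminology of [12], that is, all its principal minors are nonzero. These matrices, also called nondegenerate, form an open and dense set. They are exactly the matrices for which every $\Psi(q)$ is finite [8].

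In section 2 we introduce an integer $\kappa(K)$, which vanishes exactly for P-matrices. Section 3 shows that generic $d$-parametric problems can have compact components if and only if $d<\kappa(K)$. In section 4 we prove that the sign pattern of the principal minors has degree at most $2\kappa(K)$, which is sharp. It follows that $|\Psi(q)|\le 2^{8\kappa(K)^3}$ for every $n$ and $q$. Section 5 lists the sign patterns of the N-matrices without circles. In particular, five solutions for a single $q$ force a circle for a nonempty open set of pairs $(q^0,q^1)$.

We write $[n]=\{1,\dots,n\}$ and $\bar I=[n]\setminus I$. The symbols $\triangle$, "gph" and "lin" denote symmetric difference, graph and linear hull. The unit matrix $E$ has the columns $e_i$, and a prime means transposition.

## 2 Principal pivot transforms and pointed index sets

We first recall some standard facts (cf. [3], [13]). Put $a_i^+=-Ke_i$, $a_i^-=e_i$, $z^\pm=\max(\pm z,0)$ and

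$$F(z)=z^--Kz^+=\sum_{i=1}^n\,(z_i^+a_i^++z_i^-a_i^-).$$

The formulas $x=z^+$ and $z=x-(q+Kx)$ identify $\Psi(q)$ with $F^{-1}(q)$. Let $L=\operatorname{lin}\{q^1,\dots,q^d\}$ and $M=F^{-1}(q^0+L)$. If $\dim L=d$, the same formulas give a piecewise linear homeomorphism between $\operatorname{gph}\Psi$ and $M$.

**Definition 2.1** *The problem $\mathcal P_1(\mathbf t)$ is called regular if $\dim L=d$ and*

$$L+\operatorname{lin}\{a_i^{\operatorname{sgn}z_i}: z_i\ne0\}=R^n\qquad\text{for all } z\in M .$$

This is our notion of a generic problem. It holds if every subspace $W$ spanned by columns $a_i^\pm$ satisfies $L+W=R^n$ or $(q^0+L)\cap W=\emptyset$, and $\dim L=d$. Hence it holds outside a proper algebraic set of data $(q^0,\dots,q^d)$. For $d=1$ and $q^1\neq0$ it covers the generic problems of [12, Lemma 4.1].

For $I\subseteq[n]$ put $(a_i^I,b_i^I)=(a_i^+,a_i^-)$ if $i\in I$, and $(a_i^I,b_i^I)=(a_i^-,a_i^+)$ otherwise. Let $A_I$ and $B_I$ be the matrices with the columns $a_i^I$ and $b_i^I$. The *sign pattern* of $K$ is the function $s(I)=\operatorname{sgn}\det K_{II}$, with $s(\emptyset)=1$. We have

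$$\operatorname{sgn}\det A_I=(-1)^{|I|}s(I)\neq0. \tag{1}$$

The *principal pivot transforms* of $K$ are the matrices $K^I=-A_I^{-1}B_I$. Passing from $K$ to $K^I$ amounts to multiplying $F$ by $A_I^{-1}$ and reversing the signs of the variables $z_i$, $i\in I$. Moreover,

$$(K^I)^J=K^{I\triangle J},\qquad \operatorname{sgn}\det (K^I)_{JJ}=s(I)\,s(I\triangle J), \tag{2}$$

and $(K_{TT})^I=(K^I)_{TT}$ for $I\subseteq T$. For $i,j\ne m$ the entries of $K^{\{m\}}$ in the positions $(m,m)$, $(m,j)$, $(i,m)$, $(i,j)$ are

$$\frac1{k_{mm}},\qquad -\frac{k_{mj}}{k_{mm}},\qquad \frac{k_{im}}{k_{mm}},\qquad k_{ij}-\frac{k_{im}k_{mj}}{k_{mm}}. \tag{3}$$

The vector $v^{I,j}=(A_I')^{-1}e_j$ satisfies

$$(v^{I,j})'a_j^I=1,\qquad (v^{I,j})'a_k^I=0\ \ (k\neq j),\qquad (v^{I,j})'b_k^I=-(K^I)_{jk}\ \ (k\in[n]). \tag{4}$$

A family of the form $\{I\triangle J: J\subseteq Z\}$ is called a *subcube*. We say that $z$ *lies over* a subcube if $z_H\ge0$ and $z_{\bar H}\le0$ for one of its members $H$.

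**Lemma 2.1** *If $s$ is constant on a subcube, then $F$ is injective on the set of points lying over it.*

**Proof:** After pivoting we may assume $I=\emptyset$. Then $K_{ZZ}$ is a P-matrix. If $z$ lies over the subcube and $F(z)=q$, then $x=z^+$ vanishes outside $Z$, and $x_Z$ solves the problem with the data $q_Z$, $K_{ZZ}$. This problem has a unique solution [10]. q.e.d.

**Definition 2.2** *A nonempty set $R\subseteq[n]$ is called pointed if there are a vector $u$ and a set $I\subseteq[n]$ with*

$$u'a_i^+>0,\quad u'a_i^->0\quad(i\in R),\qquad u'a_j^I=0\quad(j\notin R).$$

*The pair $(u,I)$ is a certificate for $R$. We denote by $\kappa(K)$ the largest cardinality of a pointed set, and put $\kappa(K)=0$ if there is none.*

Substituting $w=A_I'u$, we see that a certificate $(u,I)$ exists if and only if $w_R'(K^I)_{RR}<0$ for some $w_R>0$. By Ville's theorem of the alternative, this means that no nonzero $x\ge0$ satisfies $(K^I)_{RR}\,x\ge0$. In the usual terminology [3], $(K^I)_{RR}$ is *not an $S_0$-matrix*.

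This description shows that $\kappa$ is invariant under principal pivoting and additive under direct sums. It also shows that a pointed set of a principal submatrix of $K$ is a pointed set of $K$.

**Lemma 2.2**

1. *There are pointed sets of all cardinalities $1,\dots,\kappa(K)$.*
2. *$\kappa(K)=0$ if and only if $K$ is a P-matrix.*
3. *$\kappa(K)\le1$ if and only if every principal pivot transform $(\tilde k_{ij})$ of $K$ has the following property:*

   *(C) If $\tilde k_{ii}<0$ and $j\ne i$, then either $\tilde k_{ij}>0$, or $\tilde k_{ij}=0$ and $\tilde k_{jj}>0$.*

**Proof:** Let $(u,I)$ be a certificate for $R$ with $|R|\ge2$, and let $W=\operatorname{lin}\{a_k^I:k\notin R\}$. Modulo $W$, the columns $a_i^\pm$, $i\in R$, are nonzero and generate a pointed cone, because $u$ is positive on them.

Choose an extreme ray of this cone. It contains a column with some index $j\in R$. Changing $I$ in the element $j$ if necessary, we may assume that this column is $a_j^I$. By (1), no column with an index in $R\setminus\{j\}$ lies on the ray. Let $v$ be a linear functional which vanishes on $W$ and on the ray and is positive on the rest of the cone. Then $(v,I)$ is a certificate for $R\setminus\{j\}$. This proves Statement 1.

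The set $\{i\}$ is pointed if and only if $(K^I)_{ii}<0$ for some $I$. By (2) and Statement 1, $\kappa(K)=0$ therefore means that $s$ is constant. This is Statement 2.

If (C) fails for a transform $\tilde K$ and indices $i,j$, then for small $\delta>0$ the vector $(e_i+\delta e_j)'\tilde K$ is negative in the positions $i$ and $j$. Hence $\{i,j\}$ is pointed.

Conversely, let $\kappa(K)\ge2$, and apply the construction above to a pointed set $R=\{i,j\}$. Then $v$ is a positive multiple of $v^{I,i}$, and (4) gives $(K^I)_{ii}<0$ and $(K^I)_{ij}\le0$. If $(K^I)_{ij}=0$, then $b_j^I$ lies on the chosen ray. In this case $b_j^I-\lambda a_j^I\in W$ for some $\lambda>0$, so $(K^I)_{jj}=-\lambda<0$. Thus (C) fails. q.e.d.

The next lemma turns the maximality of a pointed set into a global property of $F$.

**Lemma 2.3** *Let $(u,I)$ be a certificate for a set $R$ with $|R|=\kappa(K)$.*

1. *If $z_R=0$, then $u'F(z)\le0$.*
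2. *$F$ is injective on the set $\{z: z_R=0,\ u'F(z)=0\}$.*

**Proof:** If $u'b_j^I>0$ for some $j\notin R$, then $(u+\delta v^{I,j},I)$ is a certificate for $R\cup\{j\}$ for small $\delta>0$. This contradicts maximality. Hence $u$ is nonpositive on all columns with indices outside $R$, which gives Statement 1.

Let $Z=\{j\notin R: u'b_j^I=0\}$ and $\mathcal Z=\{I\triangle J:J\subseteq Z\}$. Suppose that $s$ is not constant on $\mathcal Z$. By (2) there are $H\in\mathcal Z$ and $j\in Z$ with $(K^H)_{jj}<0$. Since $u$ vanishes on both columns of every index in $Z$, (4) shows that $(u+\delta v^{H,j},H)$ is a certificate for $R\cup\{j\}$ for small $\delta>0$. This is again impossible, so $s$ is constant on $\mathcal Z$.

If $z_R=0$ and $u'F(z)=0$, then no column $b_j^I$ with $j\notin Z$ occurs in $F(z)$ with a positive coefficient. Thus $z$ lies over $\mathcal Z$, and Lemma 2.1 applies. q.e.d.

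## 3 Existence of compact components

**Theorem 3.1** *For an N-matrix $K$ and $1\le d<n$ the following statements are equivalent.*

1. *For some regular problem $\mathcal P_1(\mathbf t)$ with $d$ parameters, $\operatorname{gph}\Psi$ has a compact connected component.*
2. *For all $(q^0,\dots,q^d)$ in some nonempty open set, $\operatorname{gph}\Psi$ has a component which is a polyhedral $d$-sphere, combinatorially the boundary of a cross-polytope.*
3. *Some principal pivot transform of $K$ has a principal submatrix of order $d+1$ which is not an $S_0$-matrix.*
4. *$\kappa(K)\ge d+1$.*

**Proof:** Statements 3 and 4 are equivalent by Lemma 2.2. Statement 2 implies Statement 1 because regular data are dense.

$3\Rightarrow2$. Let $(u,I)$ be a certificate for a set $R$ with $|R|=d+1$. The space $W=\operatorname{lin}\{a_j^I:j\notin R\}$ has dimension $n-d-1$ and lies in the hyperplane $u^\perp$. Choose $q^1,\dots,q^d$ with $W\oplus L=u^\perp$, and put

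$$q^0=\sum_{j\notin R}a_j^I+\delta u,\qquad \delta>0 .$$

Let $O$ be the open set of all $z$ with $z_j>0$ for $j\in I\setminus R$ and $z_j<0$ for $j\in\bar I\setminus R$. On $O$ we have

$$F(z)=F_R(z_R)+\sum_{j\notin R}|z_j|\,a_j^I,\qquad F_R(z_R):=\sum_{i\in R}(z_i^+a_i^++z_i^-a_i^-).$$

Thus $z\in O$ belongs to $M$ if and only if

$$u'F_R(z_R)=u'q^0 \tag{5}$$

and $\sum_{j\notin R}|z_j|a_j^I$ is the $W$-component of $q^0-F_R(z_R)\in W\oplus L$.

Equation (5) describes the boundary $\Sigma$ of a polytope with one vertex on each of the $2(d+1)$ coordinate half-axes. This polytope shrinks to the origin as $\delta\to0$. We can therefore fix $\delta$ so small that, for all $z_R\in\Sigma$, the $W$-component has positive coordinates in the basis $(a_j^I)_{j\notin R}$.

Then $M\cap O$ is the graph of a continuous map on $\Sigma$ which is affine on each facet. It is compact, connected and relatively open in $M$, so it is a component. All the strict inequalities used persist under small changes of $(q^0,\dots,q^d)$, if we replace $u$ by a nearby normal vector of $W+L$.

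$1\Rightarrow4$. Let $C$ be a compact component of $M$. Choose $z^*\in C$ such that $q^*=F(z^*)$ has maximal Euclidean norm in $F(C)$. With $\ell=-q^*$ we have

$$\ell'(q-q^*)>0\qquad\text{for all } q\in F(C)\setminus\{q^*\}. \tag{6}$$

Put $R=\{i:z_i^*=0\}$, $I=\{i:z^*_i>0\}$ and $W=\operatorname{lin}\{a_j^I:j\notin R\}$. Regularity gives $W+L=R^n$. If $W\cap L$ contained a vector $h\neq0$, then small changes of the nonzero coordinates of $z^*$ would give $q^*\pm\delta h\in F(C)$, contrary to (6). Hence $R^n=W\oplus L$ and $|R|=d$.

Let $u$ be the functional which vanishes on $W$ and agrees with $\ell$ on $L$. Since $q^*\in W$, (6) becomes

$$u'q^*=0,\qquad u'q>0\quad\text{for all } q\in F(C)\setminus\{q^*\}. \tag{7}$$

Let $a$ be one of the columns $a_i^\pm$ with $i\in R$, and write $a=w+h$ with $w\in W$, $h\in L$. By (1) we have $h\ne0$. For small $\delta\ge0$ the vector $q^*+\delta h=(q^*-\delta w)+\delta a$ is the image of a point of $M$ which depends continuously on $\delta$ and equals $z^*$ for $\delta=0$. This point lies in $C$, so (7) gives $u'a=u'h>0$. Thus $(u,I)$ is a certificate for $R$.

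Suppose now that $\kappa(K)\le d$. Then Lemma 2.3 applies to $R$. If $z\in C$ and $z_R=0$, its first statement and (7) give $F(z)=q^*$, and its second statement gives $z=z^*$. So $z^*$ is the only point of $C$ with $z_R=0$.

Take an $((n-d)\times n)$-matrix $P$ with kernel $L$ and define

$$\Phi(z)=\big(z_R,\ P(F(z)-q^0)\big)\in R^d\times R^{n-d}.$$

As $M$ is a finite union of convex polyhedra, there is a bounded open set $U\supset C$ whose closure meets $M$ only in $C$. No point $(p,0)$ is attained by $\Phi$ on the boundary of $U$. Hence the Brouwer degree $\deg(\Phi,U,(p,0))$ does not depend on $p$. It is zero, since $(p,0)\notin\Phi(U)$ for large $p$.

For $p=0$, however, the only preimage in $U$ is $z^*$. Near $z^*$ we have

$$\Phi(z)=(z_R,\ Gz_{\bar R}+\varphi(z_R)),$$

where $\varphi$ is continuous and $G$ has the columns $\pm Pa_j^I$, $j\notin R$. The matrix $G$ is nonsingular because $W\cap L=\{0\}$. So $\Phi$ is a local homeomorphism at $z^*$, and the degree is $\pm1$. This contradiction proves $\kappa(K)\ge d+1$. q.e.d.

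Together with Lemma 2.2 we obtain an explicit test for $d=1$.

**Corollary 3.1** *Let $K$ be an N-matrix and $n\ge2$. If all principal pivot transforms of $K$ satisfy (C), then no regular one-parametric problem has a circle. Otherwise, for a nonempty open set of pairs $(q^0,q^1)$, some component of $\operatorname{gph}\Psi$ is a closed polygon with four edges.*

By (3), row $i$ of $K^I$ satisfies (C) if and only if row $i$ of $K^{I\triangle\{i\}}$ does. It therefore suffices to test one row for each pair $I$, $I\triangle\{i\}$ on which $s$ changes sign.

**Example 1:** Let $K$ arise from $E$ by replacing the first row with $(-1,\dots,-1)$. Then $(1,\frac12,\dots,\frac12)K<0$, so $\kappa(K)=n$. The diagonal matrix with the entries $-1,1,\dots,1$ has the same principal minors, but $\kappa=1$. Thus the principal minors alone do not decide whether circles occur.

**Example 2:** The matrix

$$K=\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{pmatrix}$$

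goes back to Murty [8]. Here $s(I)=-1$ exactly for $|I|\in\{1,2\}$. The rows to be tested are those of $K$ and of $K^{-1}=\frac19K$, and they satisfy (C). Hence $\kappa(K)=1$. For $q=(1,1,1)'$ the points $0,e_1,e_2,e_3$ are solutions.

**Example 3:** For

$$K=\begin{pmatrix}-1&0&4\\-1&1&2\\-1&2&1\end{pmatrix}$$

we have $s(I)=-1$ exactly for $I=\{1\},\{1,2\},\{2,3\},\{1,2,3\}$. Six rows have to be tested:

- Row 1 of $K$ and of $K^{\{2\}}$ is $(-1,0,4)$, and both matrices have the entry $1$ in position $(2,2)$.
- Row 2 of $K^{\{3\}}$ and of $K^{-1}$ is $(1,-3,2)$.
- Row 3 of $K^{\{1\}}$ and of $K^{\{2\}}$ is $(1,2,-3)$.

Hence again $\kappa(K)=1$.

## 4 Signs of the principal minors and the number of solutions

Although the sign pattern does not determine $\kappa(K)$, a small value of $\kappa(K)$ restricts it severely. Identify index sets with their characteristic vectors in $\{0,1\}^n$. Then $s$ is represented by a unique multilinear polynomial, whose degree we denote by $\deg s$. The monomial belonging to $T\subseteq[n]$ has the coefficient

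$$c_T=\sum_{I\subseteq T}(-1)^{|T\setminus I|}\,s(I).$$

**Theorem 4.1** *Let $K$ be an N-matrix. If $c_T\ne0$, then $T$ is the disjoint union of two sets, each of which is pointed or empty. In particular,*

$$\deg s\le2\kappa(K).$$

**Proof:** Passing to $K_{TT}$, we may assume $T=[n]$. Multiplying $K$ by a positive number changes neither $s$ nor the pointed sets. So we may also assume $a_i^+\ne a_i^-$ for all $i$.

For $R\subseteq[n]$ define a map $H_R$ of $R^n$ into itself by

$$H_R(u)_i=\begin{cases}\min\{u'a_i^+,\,u'a_i^-\}&\text{for } i\in R,\\ \max\{u'a_i^+,\,u'a_i^-\}&\text{for } i\notin R.\end{cases}$$

This map is continuous and positively homogeneous. For each $u$ there is an $I$ with $H_R(u)=A_I'u$, so by (1) it vanishes only at $u=0$. Hence $H_R$ is proper and has a Brouwer degree $\deg H_R$.

Choose a vector $r$ such that the points $u^I=(A_I')^{-1}r$ satisfy $(u^I)'(a_i^+-a_i^-)\ne0$ for all $I$ and $i$. This excludes only finitely many hyperplanes. Then $(u^I)'a_i^I=r_i\neq(u^I)'b_i^I$, and in particular the $2^n$ points $u^I$ are distinct.

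Every solution of an equation $H_R(u)=r$ is one of these points. Conversely, $u^I$ solves exactly one of the equations, namely that with $R=\{i:(u^I)'b_i^I>r_i\}$. For this $R$ the map $H_R$ coincides with $A_I'$ near $u^I$. Computing all degrees at the value $r$ and using (1), we obtain

$$\sum_{R\subseteq[n]}\deg H_R=\sum_{I\subseteq[n]}\operatorname{sgn}\det A_I=(-1)^nc_{[n]}\ne0 .$$

Thus some $H_R$ has nonzero degree and is surjective. Choose $u$ and $v$ with

$$H_R(u)=\sum_{i\in R}e_i,\qquad H_R(v)=-\sum_{i\notin R}e_i .$$

Then $u$ is positive on both columns of each index in $R$ and vanishes on a column of each remaining index. The same holds for $-v$ and $\bar R$. So each of $R$ and $\bar R$ is pointed or empty. q.e.d.

We now use two known results on Boolean functions. The *block sensitivity* of $s$ is the largest number of pairwise disjoint sets $B$ with $s(I\triangle B)\ne s(I)$ for one and the same $I$.

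- The block sensitivity is at most $(\deg s)^2$ (Tal [11], sharpening Nisan and Szegedy [9]).
- The function $s$ depends on at most $4.394\cdot2^{\deg s}$ variables (Wellens [14], sharpening Chiarelli, Hatami and Saks [2]).

**Theorem 4.2** *Let $K$ be an N-matrix and $1\le d<n$. Suppose that no regular $d$-parametric problem with the matrix $K$ has a compact component. Then:*

1. *$\deg s\le2d$.*
2. *There is a set $T$ with $|T|\le4.394\cdot4^d$ such that $(K^I)_{\bar T\bar T}$ is a P-matrix for every $I$.*
3. *$|\Psi(q)|\le2^{8d^3}$ for every $q\in R^n$.*

**Proof:** Statement 1 follows from Theorems 3.1 and 4.1. For Statement 2, let $T$ consist of the variables on which $s$ depends, and use (2).

For Statement 3 we follow the decision tree construction of Midrijānis [6]. Start with the whole cube. Whenever $s$ is not constant on a subcube obtained so far, choose a monomial of maximal degree in the restricted polynomial. Split the subcube by fixing the variables of this monomial in all possible ways. This produces at most $2^{2d}$ parts.

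Consider an index set $I$, and let $T_1,\dots,T_m$ be the sets of variables fixed successively on the way to its final subcube. They are pairwise disjoint. If all variables outside $T_k$ are fixed as in $I$, the $k$-th monomial keeps its nonzero coefficient, because it had maximal degree. Hence $T_k$ contains a set $B$ with $s(I\triangle B)\ne s(I)$. It follows that $m\le(2d)^2$.

The cube is thus partitioned into at most $(2^{2d})^{4d^2}$ subcubes on which $s$ is constant. By Lemma 2.1 at most one point of $F^{-1}(q)$ lies over each of them. q.e.d.

**Remark 4.1**

1. In Example 2 we have $c_{\{1,2\}}=2$, so $\deg s=2$. The direct sum of $d$ copies has $\kappa=d$ and $\deg s=2d$. Hence Theorem 4.1 and Statement 1 of Theorem 4.2 are sharp for every $d$.
2. For $q=(1,\dots,1)'$ this direct sum has at least $4^d$ solutions. The best bound in Statement 3 therefore lies between $4^d$ and $2^{8d^3}$. We determine it only for $d=1$.

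## 5 One-parametric problems without circles

A point of the graph of a regular one-parametric problem is a *turning point* (type 4 in [12]) if exactly one coordinate $z_i$ vanishes and $s(I)\ne s(I\cup\{i\})$ for $I=\{j:z_j>0\}$.

**Theorem 5.1** *Let $K$ be an N-matrix, $n\ge2$, for which no regular one-parametric problem has a circle.*

1. *After a principal pivot transformation and a renumbering of the indices, the sign pattern is one of those in the table below. Each of them occurs for such a matrix, for every $n\ge3$.*
2. *For every $q$, the number $|\Psi(q)|$ is at most the bound in the last column. In particular $|\Psi(q)|\le4$, and the value four is attained for some such matrix, for every $n\geq 3$.*
3. *Every regular one-parametric problem with the matrix $K$ has at most six turning points.*

| Pattern | $\det K_{II}<0$ if and only if | Bound |
|---|---|---|
| a) | never | 1 |
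| b) | $1\in I$ | 2 |
| c) | $1\in I$ or $2\in I$ | 3 |
| d) | $I$ contains exactly one or two of $1,2,3$ | 4 |
| e) | ($1\in I$ and $3\notin I$) or ($2\in I$ and $3\in I$) | 4 |

**Proof:** By Corollary 3.1 all transforms of $K$ satisfy (C). Hence $\kappa(K)\le1$ and $\deg s\le2$.

*Statement 1.* The Boolean functions of degree at most two are known (cf. [1]), and we recall the short argument. Put $\xi_i=-1$ for $i\in I$ and $\xi_i=1$ otherwise. By (2), pivoting allows us to reverse the signs of any variables $\xi_i$. The sign of the whole function is then fixed by $s(\emptyset)=1$.

As a polynomial in the variables $(1-\xi_i)/2$, the function $(1-s)/2$ has integer coefficients. Hence the coefficients of $s$ as a polynomial in $\xi$ are multiples of $\frac12$. Their squares sum to $1$ by Parseval's identity. So either $s$ is a signed monomial, or

$$s=\tfrac12(m_1+m_2+m_3+m_4)$$

with four signed monomials on different sets of variables. The first case leads to $1$, $\xi_1$ and $\xi_1\xi_2$.

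In the second case $s=\pm1$ forces $m_1m_2m_3m_4=-1$. Represent $\xi_i\xi_j$ by the edge $ij$ and $\xi_i$ by the edge $0i$ of a graph on $\{0,\dots,n\}$. This graph has three or four edges, and all its vertex degrees are even. Its edges therefore form a triangle or a four-cycle, which may or may not pass through $0$. For each of these four possibilities, all admissible choices of signs are equivalent under reversing the signs of variables and of $s$. This leaves

$$\tfrac12(\xi_1+\xi_2+\xi_1\xi_2-1),\qquad \tfrac12(\xi_1\xi_2+\xi_2\xi_3+\xi_1\xi_3-1),\qquad \tfrac12(\xi_1+\xi_1\xi_3+\xi_2-\xi_2\xi_3),$$

which are the patterns c), d), e), and

$$\tfrac12(\xi_1\xi_2+\xi_2\xi_3+\xi_3\xi_4-\xi_1\xi_4). \tag{8}$$

We have to exclude $\xi_1\xi_2$ and (8).

If $s=\xi_1\xi_2$, then $k_{11},k_{22}<0$, and (C) gives $k_{21}>0$. Row 2 of $K^{\{1\}}$ then has a negative diagonal entry and contains the entry $k_{21}/k_{11}<0$. This violates (C).

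If $s$ is given by (8), then $s=1$ on $\{1\},\{4\},\{1,2\},\{3,4\}$ and $s=-1$ on $\{2\},\{3\},\{1,4\}$. By (2), the following rows have negative diagonal entries, so we can apply (C) and (3) to them:

- Rows 2 and 3 of $K$ give $k_{23}\ge0$ and $k_{34}\ge0$.
- Row 1 of $K^{\{2\}}$ gives $k_{12}/k_{22}\ge0$ and $k_{13}\ge(k_{12}/k_{22})\,k_{23}\ge0$.
- Row 4 of $K^{\{1\}}$ gives $k_{41}/k_{11}\ge0$ and $k_{43}\ge(k_{41}/k_{11})\,k_{13}\ge0$.

Since $k_{33}<0<k_{44}$, we obtain $k_{33}k_{44}-k_{34}k_{43}<0$. This contradicts $s(\{3,4\})=1$.

Pattern a) is realized by $E$. The patterns b), c), d) are realized by the leading principal submatrices in Example 2, and e) by Example 3. Direct sums with unit matrices give every order $n\ge3$.

*Statement 2.* For the patterns a), b), c), e) the cube is covered by $1,2,3,4$ subcubes, respectively, on which $s$ is constant. Lemma 2.1 gives the bounds.

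For d) put $T=\{1,2,3\}$. The cube is covered by the five subcubes described by

$$I\cap T=\emptyset;\qquad T\subseteq I;\qquad 1\in I,\ 2\notin I;\qquad 2\in I,\ 3\notin I;\qquad 3\in I,\ 1\notin I .$$

The function $s$ is constant on each of them. It suffices to show that solutions $z$ and $\tilde z$ lying over the first and the second subcube coincide.

Pivoting on the positive coordinates of $z$ leaves $s$ and both subcubes unchanged, because these indices are outside $T$. So we may assume $z\le0$, and hence $q\ge0$. For $\tilde x=\tilde z^+$ and $i\in T$ we then have $(K\tilde x)_i=-q_i\le0$. By (C), the off-diagonal entries of these three rows are nonnegative. For distinct $i,j\in T$ it follows that

$$k_{ij}\tilde x_j\le|k_{ii}|\,\tilde x_i,\qquad k_{ji}\tilde x_i\le|k_{jj}|\,\tilde x_j .$$

Thus $k_{ij}k_{ji}\tilde x_i\le k_{ii}k_{jj}\tilde x_i$, and $s(\{i,j\})=-1$ forces $\tilde x_i=0$. So $\tilde z$ also lies over the first subcube, and $\tilde z=z$ by Lemma 2.1. Example 2, extended by a unit matrix, shows that four solutions occur.

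*Statement 3.* Let $z^*$ be a turning point with parameter $t^*$, and let $i$ and $I$ be as in the definition. By (2) and (4), the pair $(u,I)$ with $u=v^{I,i}$ is a certificate for $\{i\}$. We have $u'q(t^*)=0$, and $u'q^1\ne0$ by regularity.

Lemma 2.3 shows that every other point of $M$ with $z_i=0$ satisfies $(t-t^*)\,u'q^1<0$. So among the points with $z_i=0$, the point $z^*$ is the unique one with the largest, or the unique one with the smallest, value of $t$. Each index therefore yields at most two turning points, and $s$ depends on at most three indices. q.e.d.

Combining Statement 2 with Corollary 3.1 gives the result announced in the introduction.

**Corollary 5.1** *If $K$ is an N-matrix and $|\Psi(q)|\ge5$ for some $q$, then for all $(q^0,q^1)$ in a nonempty open set the graph of the one-parametric problem has a component which is a closed polygon with four edges.*

We close with a comparison with earlier work. The decomposition of a regular piecewise linear solution curve into paths and loops is classical (Eaves and Scarf [4]). Tammer [12] classified the points of such curves for complementarity problems. Among N-matrices, his sufficient condition for the absence of circles covers exactly pattern a). Miranda-Villatoro, Castaños and Franci [7] study bifurcations through the complementary cones and classify the problems with $n=2$. We are not aware of an earlier necessary and sufficient condition for compact components in arbitrary dimension.

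Bounds on $|\Psi(q)|$ which do not depend on $n$ are known for prescribed sign patterns. There is one solution if all principal minors are positive [10], and there are at most three if all are negative (Kojima and Saigal [5]). In Theorems 4.2 and 5.1 no signs are prescribed, and the restrictions on them come from the topology of the solution graphs. Up to sign changes of the coordinates, the maps $H_R$ are the usual minimum maps of complementarity problems, and deducing solvability from a nonzero degree is standard [3, Chapter 6]. The additional step in Theorem 4.1 is the summation of these degrees over $R$.

We have not treated matrices with vanishing principal minors, and the exact maximal number of solutions in Theorem 4.2 remains open for $d\ge2$.
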